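\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tK}{\tilde{\mathcal{K}}}
\newcommand{\halmos}{\hfill$\Box$\par\bigskip}

\title{A short proof of the coupling theorem for multivariate diffusion bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bladt, Finch and S\o rensen on the
distribution of the approximate bridge obtained by splicing two coupled
diffusions. Each coupling in their class is an orthogonal transformation of a
Wiener process with one extra coordinate, and the theorem follows by transposing
the matrix. No moving frames, strong Markov property or time-reversal are needed.
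The 2014 statement contains a wrong initial distribution, an error that its
authors corrected in 2022. We prove the theorem with the right initial
distribution, in all dimensions and for the whole class of couplings. An
Ornstein--Uhlenbeck example shows that the correction is necessary.

\medskip\noindent
{\bf Key words:} coupling; diffusion bridge; L\'evy's characterization;
reflection; stochastic differential equation.
\end{abstract}

\section{Introduction}

This paper gives a simple proof of the main theorem of \citet{BFS}, which is
Theorem 2.2 in the 2014 preprint. We refer to that text as BFS.

The theorem concerns the following construction. A diffusion $X'$ started at $a$
is coupled to a stationary diffusion $X$ with the same coefficients. A path $Z$
follows $X'$ until the two meet, and follows $X$ afterwards. If they meet by time
$T$ and $X_T=b$, then $Z$ runs from $a$ to $b$. The theorem identifies its
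distribution as that of a true bridge, conditioned on being hit by an auxiliary
diffusion.

The method originates with \citet{BS}, who treated independent one-dimensional
diffusions. BFS extended it to several dimensions by means of a family of
couplings containing those of \citet{LR} and \citet{CL}. Later work built on the
one-dimensional method includes \citet{Mider} and \citet{BBS}. A different
approach to multivariate bridges is taken by \citet{BJL}.

\emph{As printed in 2014, the theorem is false.} There the auxiliary diffusion is
started from the distribution of $X_0$ given $X_T=b$, whereas it should be started
from the invariant distribution. The initial distribution was corrected by
\citet{BMS} in one dimension and by \citet{BFScorr} in general, and we claim no
credit for the correction. It is the only change that we make to the statement.
We have had access only to the abstracts of the two corrigenda, so our comparison
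of proofs is with BFS. We know of no different proof.

Apart from the identification of the initial distribution, the argument in BFS has
two parts. First the coupling is inverted. This is done by choosing a moving
orthonormal frame, expanding the noise in it, constructing a residual process,
checking its independence through covariations, and solving for the original
noise. Then the strong Markov property is invoked to find the distribution of the
spliced path. We replace both parts by one substitution. We start from an
unconditioned diffusion and its auxiliary process, and multiply their noise by an
explicit orthogonal matrix. This produces an input to the coupling construction
whose output is, path by path, the diffusion that we started from. Inversion is
then transposition, all the independence comes from one application of L\'evy's
theorem, and there is no spliced distribution left to identify.

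The ingredients have a history. Reducing Brownian couplings to orthogonal matrices
is a familiar device, see \citet{Kendall}, and our matrix is an instance of the
dilation of a contraction in \citet{Halmos}. Its one-dimensional case appears in
Section 2.4 of BFS, and its last row is a normalized form of their residual
process. The observation that $X_T=Z_T$ once the paths have met is also taken from
their proof.

Section 2 describes the two constructions and states the results. Section 3
contains the counterexample to the uncorrected statement. All proofs are in
Section 4, where the first two make up the complete proof of the theorem.

\section{Diffusion bridge simulation}

We work in the setting of BFS. The equation
\begin{equation}\label{sde}
dX_t=\alpha(X_t)\,dt+\sigma(X_t)\,dW_t
\end{equation}
has a unique strong solution in $D\subseteq\R^d$, with transition density
$p_t(x,y)$ and invariant probability density $\nu$. The $d\times d$ matrix
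$\sigma(x)$ is continuous and invertible. Fix $a\in D$ and $T>0$. Processes are
defined on $[0,T]$, and a meeting time is $\infty$ if there is no meeting in this
interval. An $(a,b,T)$-bridge is a solution of \eqref{sde} started at $a$ and
conditioned to equal $b$ at time $T$.

\subsection{Coupling and the associated diffusion}

Fix $\gamma\in[-1,1)$ and put $\kappa=\sqrt{1-\gamma^2}$. For $x\ne x'$ let
\[
u(x,x')=\frac{\sigma(x')^{-1}(x-x')}{|\sigma(x')^{-1}(x-x')|},
\qquad C(x,x')=I-(1-\gamma)\,u(x,x')u(x,x')^\top ,
\]
and let $\cO(x,x')$ be an orthogonal matrix depending measurably on $(x,x')$.

\medskip\noindent
{\it The coupling.} Let $(W,U)$ be a standard Wiener process in $\R^d\times\R$,
independent of $X_0\sim\nu$, and let $X$ solve \eqref{sde}. As in BFS, $X'$ is the
unique strong solution of
\begin{equation}\label{couple}
dX'_t=\alpha(X'_t)\,dt+\sigma(X'_t)\{C\cO\,dW_t+\kappa u\,dU_t\},
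\qquad X'_0=a,
\end{equation}
where $C$, $\cO$ and $u$ are evaluated at $(X_t,X'_t)$. It is needed only up to
$\tau=\inf\{t: X_t=X'_t\}$. The spliced process is
\begin{equation}\label{splice}
Z_t=X'_t \ \text{ for } t\le\tau,\qquad Z_t=X_t \ \text{ for } t>\tau .
\end{equation}

\medskip\noindent
{\it The associated diffusion.} Let $(W',U')$ be a standard Wiener process in
$\R^d\times\R$ relative to a filtration $(\mathcal F_t)$, and let $A\sim\nu$ be
$\mathcal F_0$-measurable. Let $Y$ be the solution of
\begin{equation}\label{Y}
dY_t=\alpha(Y_t)\,dt+\sigma(Y_t)\,dW'_t,\qquad Y_0=a.
\end{equation}
Thus $A$, $Y$ and $U'$ are independent. A diffusion associated with $Y$ is a
continuous adapted solution of
\begin{equation}\label{assoc}
d\tilde X_t=\alpha(\tilde X_t)\,dt
+\sigma(\tilde X_t)\,\cO^\top\{C\,dW'_t+\kappa u\,dU'_t\},
\qquad \tilde X_0=A,
\end{equation}
up to $\rho=\inf\{t:\tilde X_t=Y_t\}$. Here $C$, $\cO$ and $u$ are evaluated at
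$(\tilde X_t,Y_t)$. Only the first meeting matters, and we set $\tilde X_t=Y_t$
for $t>\rho$.

\begin{lem}\label{same}
On a suitable probability space, equation \eqref{assoc} has a solution. For every
solution, $(\tilde X,Y,\rho)$ has the same distribution as $(X,Z,\tau)$.
\end{lem}

Since $dW'_t=\sigma(Y_t)^{-1}\{dY_t-\alpha(Y_t)dt\}$, equation \eqref{assoc} is
driven by $Y$ and $U'$. In this form it is equation (2.6) of BFS. We follow them
in writing its solution on $[0,t]$ as $\tK_t(A,Y,U')$; this notation is discussed
at the end of the next subsection.

\subsection{The distribution of the approximate bridge}

\begin{theo}[Bladt, Finch and S\o rensen]\label{main}
Let $B$ be an $(a,b,T)$-bridge, let $A\sim\nu$, and let $U'$ be a standard
one-dimensional Wiener process, all three independent. Given $\tau\le T$ and
$X_T=b$, the process $Z$ is distributed as $B$ given that $\tK_T(A,B,U')$ hits $B$
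in $[0,T]$.
\end{theo}

It is understood that $P(\tau\le T)>0$. Conditioning on $X_T=b$ has its usual
meaning: the distributions described in the theorem, indexed by $b$, form a regular
conditional distribution of $Z$ given $X_T$ under $P(\,\cdot\mid\tau\le T)$. Such a
family is determined up to a null set of end points. A version for an individually
prescribed $b$ is given in Subsection \ref{fixed}.

The statement in BFS has the density $p^*_T(b,x)=\nu(x)p_T(x,b)/\nu(b)$ for $A$.
This is the density of $X_0$ given $X_T=b$. However, the condition that turns $Z$
into a bridge is $Z_T=b$. By Lemma \ref{same}, $X_0$ is independent of $Z$, so
under that condition it still has density $\nu$.

\medskip\noindent
{\it Remark.} The notation $\tK$ presupposes that the solution of \eqref{assoc} is
strong. This is the case if $D$ is open and $\alpha$, $\sigma$, $\cO$ are locally
Lipschitz, because \eqref{Y}--\eqref{assoc} then has locally Lipschitz coefficients
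off the diagonal. Our proof does not depend on it. For an arbitrary solution, read
the pair $(B,\tK_T(A,B,U'))$ as $(Y,\tilde X)$ conditioned on $Y_T=b$. Under this
conditioning $Y$ is a bridge, $A$, $Y$ and $U'$ remain independent, and the theorem
and its proof are unchanged.

\subsection{A prescribed end point}\label{fixed}

The following supplement is not needed for Theorem \ref{main}. Fix $b$ with
$\nu(b)$ and $p_T(a,b)$ positive and finite, and pin the processes at $b$ in the
standard way, see \citet{FPY}. That is, let $\bar X$ and $B$ be continuous
processes ending at $b$ whose distributions on $[0,t]$, for each $t<T$, have the
densities
\begin{equation}\label{h}
\frac{p_{T-t}(X_t,b)}{\nu(b)}\qquad\text{and}\qquad
\frac{p_{T-t}(Y_t,b)}{p_T(a,b)}
\end{equation}
with respect to those of $X$ and $Y$. By absolute continuity, the solution maps of
\eqref{couple} and \eqref{assoc} can be applied to $\bar X$ and $B$ in place of $X$
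and $Y$ on every such interval, with independent $U$, $A$ and $U'$ as before. They
need not be defined at $T$ itself, so here meetings are sought in $[0,T)$. Denote
the resulting spliced process by $\bar Z$ and the meeting times by $\bar\tau$ and
$\bar\rho$.

\begin{cor}\label{every}
For every such $b$,
\[
\nu(b)\,P(\bar Z\in\cdot\,,\ \bar\tau<T)=p_T(a,b)\,P(B\in\cdot\,,\ \bar\rho<T).
\]
In particular, if $P(\bar\tau<T)>0$, then $\bar Z$ given $\bar\tau<T$ is
distributed as $B$ given $\bar\rho<T$.
\end{cor}

\section{The Ornstein--Uhlenbeck bridge}

Take $d=1$, $\alpha(x)=-x$, $\sigma=\cO=1$ and $\gamma=-1$. Then $\nu$ is the
$N(0,\frac12)$ density and $p^*_T(b,\cdot)$ is the
$N(e^{-T}b,\frac12(1-e^{-2T}))$ density. Adding \eqref{Y} and \eqref{assoc} gives
$\tilde X_t+Y_t=e^{-t}(A+a)$ up to the meeting time. Hence a path $y$ is hit by its
associated diffusion exactly when $A$ belongs to the interval
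\begin{equation}\label{J}
J(y)=\{2e^ty_t-a:\ 0\le t\le T\}.
\end{equation}

\begin{lem}\label{OU}
In this model, for all $a$, $b$ and $T$, the choices $A\sim\nu$ and
$A\sim p^*_T(b,\cdot)$ give different distributions for the bridge conditioned on
being hit.
\end{lem}

By Theorem \ref{main}, the first choice gives the conditional distribution of $Z$.
The second choice, which is the one printed in BFS, therefore does not.

\section{Proofs}

We use L\'evy's characterization \citep[Theorem IV.3.6]{RY}: a continuous
$(\mathcal F_t)$-local martingale in $\R^m$ that starts at zero and has quadratic
covariation matrix $tI$ is a standard $(\mathcal F_t)$-Wiener process. In
particular, it is independent of $\mathcal F_0$.

\bigskip\noindent
{\bf Proof of Lemma \ref{same}:}
For $x\ne x'$, the column vector $n=(\sqrt{1-\gamma}\,u,\,-\sqrt{1+\gamma})$ in
$\R^{d+1}$ has $|n|^2=2$. So $I-nn^\top$ is a reflection, and
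\[
Q(x,x')=(I-nn^\top)\begin{pmatrix}\cO&0\\0&1\end{pmatrix}
=\begin{pmatrix}C\cO&\kappa u\\ \kappa u^\top\cO&-\gamma\end{pmatrix}
\]
is orthogonal. Put $Q(x,x)=I$. Given a solution $\tilde X$, let
$Q_t=Q(\tilde X_t,Y_t)$ and define $(W,U)$, started at zero, by the first of the
equivalent equations
\begin{equation}\label{rot}
\begin{pmatrix}dW_t\\ dU_t\end{pmatrix}
=Q_t^\top\begin{pmatrix}dW'_t\\ dU'_t\end{pmatrix},
\qquad
\begin{pmatrix}dW'_t\\ dU'_t\end{pmatrix}
=Q_t\begin{pmatrix}dW_t\\ dU_t\end{pmatrix}.
\end{equation}
By L\'evy's characterization, $(W,U)$ is a standard Wiener process independent of
$A$.

The top $d$ rows of the first equation turn \eqref{assoc} into
$d\tilde X_t=\alpha(\tilde X_t)dt+\sigma(\tilde X_t)dW_t$. This also holds after
$\rho$, where $\tilde X=Y$ and $Q_t=I$. The top $d$ rows of the second equation
turn \eqref{Y} into \eqref{couple} for the pair $(\tilde X,Y)$, up to time $\rho$.
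By uniqueness, the coupling construction with input $(A,W,U)$ therefore gives
$X=\tilde X$, $\tau=\rho$, and $X'=Y$ up to that time. Since $\tilde X=Y$
afterwards, it gives $Z=Y$.

For existence, start instead from $(X,Z)$, put $Q_t=Q(X_t,Z_t)$, and define the
Wiener process $(W',U')$ by the second equation in \eqref{rot}. The same rows show
that $Y=Z$ and $\tilde X=X$ solve \eqref{Y} and \eqref{assoc} with $A=X_0$.
\halmos

\noindent
{\bf Proof of Theorem \ref{main}:}
Write $B^b$ for the $(a,b,T)$-bridge, and $H_b$ for the event that it is hit by
$\tK_T(A,B^b,U')$. Let $F$ and $g$ be non-negative measurable functions on path
space and on $D$. Then
\begin{align*}
E[F(Z)g(X_T);\,\tau\le T]&=E[F(Y)g(Y_T);\,\rho\le T]\\
&=\int_D g(b)\,p_T(a,b)\,E[F(B^b);\,H_b]\,db .
\end{align*}
The first equality is Lemma \ref{same}, since $\tilde X_T=Y_T$ when $\rho\le T$.
The second is conditioning on $Y_T$, which leaves $(A,U')$ unaffected because this
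pair is independent of $Y$. Taking $F=1$ gives
$P(X_T\in db,\ \tau\le T)=p_T(a,b)P(H_b)\,db$. The display thus says that
\[
E[F(Z)\mid \tau\le T,\ X_T=b]=\frac{E[F(B^b);\,H_b]}{P(H_b)},
\]
which is the theorem.
\halmos

\noindent
{\bf Proof of Corollary \ref{every}:}
Let $s\le t<T$, and let $F\ge0$ depend only on the path in $[0,t]$. By \eqref{h}
and Lemma \ref{same},
\begin{align*}
\nu(b)\,E[F(\bar Z);\,\bar\tau\le s]
&=E[F(Z)\,p_{T-t}(X_t,b);\,\tau\le s]\\
&=E[F(Y)\,p_{T-t}(Y_t,b);\,\rho\le s]
=p_T(a,b)\,E[F(B);\,\bar\rho\le s].
\end{align*}
The events that depend only on $[0,t]$ for some $t<T$ form an algebra generating
the Borel $\sigma$-algebra of the continuous paths on $[0,T]$. Hence the two outer
expressions agree for all measurable $F\ge0$. Now let $s\uparrow T$.
\halmos

\noindent
{\bf Proof of Lemma \ref{OU}:}
Put $\mu=p^*_T(b,\cdot)$. By \eqref{J}, the two conditional distributions have
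densities proportional to $\int_{J(y)}\nu$ and $\int_{J(y)}\mu$ with respect to the
distribution of $B$. If they were equal, there would be a $c>0$ such that
\begin{equation}\label{prop}
\int_{J(y)}\nu(x)\,dx=c\int_{J(y)}\mu(x)\,dx
\end{equation}
for almost every bridge path $y$. Both sides are continuous in $y$ for the uniform
norm. The process $e^tB_t$ is a Brownian bridge run with the clock $(e^{2t}-1)/2$,
so the support of $B$ consists of all continuous paths from $a$ to $b$. Thus
\eqref{prop} would hold for all these paths.

Every compact interval containing $a$ and $2e^Tb-a$ equals $J(y)$ for some such
path. Differentiating with respect to the right end point gives $\nu=c\mu$ on a
half-line. This is impossible for two normal densities with different variances.
\halmos

\end{document}
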